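# Patient Algorithms, Price Wars, and Competition without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

In simulations, memoryless Q-learning algorithms collude in first-price auctions and compete in second-price auctions. Stochastic-stability results predict competition in both. We prove that the formats do separate in the long run. We study two independent ε-greedy Q-learners with arbitrary initial estimates and arbitrarily small payoff noise, whose discount factor approaches one slowly as exploration vanishes. Their behavior is governed by an explicit index, which measures whether a player gains by holding her action fixed while her rival searches.

In an auction with $N$ bids whose price puts weight $\theta$ on the losing bid, long-run revenue jumps from the lowest bid to the highest at $\theta=1-\frac{N-2}{N(N-1)}$. The payment rule alone can therefore secure competition, without counterfactual feedback. The same index gives a sharp threshold in the Prisoner's Dilemma and yields the monopoly price in Bertrand competition.

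**Keywords:** Q-learning, Collusion, Auction Design, Metastability

**JEL Classification Codes:** C73, D44, D47, D83

## 1 Introduction

A platform whose bidders delegate to learning software needs to know which rules will keep them competing. Banchio and Mantegazza (2022) give one answer. They trace collusion to stale estimates of actions that are seldom played, and show that competition returns when the designer supplies counterfactual feedback and the algorithms use it.

That answer leaves two questions open. First, their collusive steady state belongs to a deterministic approximation with identical initial estimates, so it does not tell us where the random algorithms end up. Second, a bidder who profits from collusion has little reason to use the feedback. Can the rules of the market make algorithms compete when they learn only from their own payoffs?

We answer both questions for patient algorithms that explore rarely. Such an algorithm keeps its action while it earns what it has come to expect, and otherwise searches through all its actions. Every collusive phase eventually ends in a price war. What matters is whether a player who stands still during the war, while her rival searches, earns more than her collusive payoff. We call the resulting statistic the *exploitation index*.

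When the index is negative, wars repair collusion. Theorem 1 shows that the algorithms then play the cartel's optimum almost all the time, even if they start at the competitive equilibrium. When the index of the most aggressive action is positive, wars escalate. Theorem 2 shows that the algorithms then compete almost all the time, even if they start at the cartel's optimum. Each theorem has side conditions, which we verify in the applications.

Together the theorems solve, in this limit, the family of auctions simulated by Banchio and Skrzypacz (2022), apart from finitely many pricing rules. On their grid, long-run revenue is 0.05 in the first-price auction and 0.95 in the second-price auction.

Section 2 presents the model and Section 3 discusses the Prisoner's Dilemma. Section 4 states the theorems, and Section 5 applies them to pricing and auctions. The theorems are proved in Appendix A.

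### 1.1 Literature Review

Collusion among Q-learners is documented in simulations by Calvano et al. (2020), Asker et al. (2022) and Banchio and Skrzypacz (2022). The last paper discovers the contrast between auction formats and attributes it to the ease of re-coordinating after a deviation. Our index applies the local-time weights of Banchio and Mantegazza (2022) to the asymmetric states that their symmetric analysis leaves out.

The closest long-run results select competition. Dolgopolov (2024) does so for ε-greedy learners in the Prisoner's Dilemma. Xu and Zhao (2026) do so for a class that contains both auction formats, and explain the contrast by different convergence times. We borrow their class of games. These papers use noiseless payoffs and hold the discount factor fixed as exploration vanishes, so our results do not contradict theirs.

Other routes to collusion use memory (Askenazi-Golan et al. (2024), Bertrand et al. (2025), Liu et al. (2026)) or biased policies (Compte (2023)). To our knowledge, no earlier theorem separates the long-run revenues of the two formats for memoryless Q-learners.

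Several ideas in the argument have antecedents. Aspiration-based rules produce cooperation in Karandikar et al. (1998) and Cho and Matsui (2005), an analogy noted in the later version of Banchio and Mantegazza (2022). Noise depresses the estimates of abandoned actions in Denrell and March (2001), and softens competition among Q-learners in Colliard et al. (2022). We compare entry and exit times in the spirit of Ellison (2000), and Lemma 4 resembles fluid stability arguments for queues (Dai (1995)).

## 2 Model

### 2.1 Undercutting Games

Alice and Bob repeatedly play a symmetric game with actions $1,\dots,N$. A player who chooses $j$ against $k$ earns $u(j,k)$. Lower actions are more aggressive: they stand for lower prices or higher bids. Write $P=u(1,1)$ and $R=u(N,N)$. We maintain the following assumption.

**Assumption A1.** There is $S$ such that $u(j,k)=S$ whenever $j>k$, and $S<u(1,1)<\dots<u(N,N)$. The payoff $u(j,k)$ is nondecreasing in $k$. Some action $j$ is *tempting*, meaning that $u(j,N)>R$.

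Thus $(1,1)$ is a strict Nash equilibrium and $(N,N)$ is not an equilibrium.

### 2.2 Patient Q-learning

Player $i$ keeps a table $Q_i\in\mathbb R^N$. With probability $1-\varepsilon$ she plays her *greedy* action, the maximizer of $Q_i$, with ties broken in a fixed order. With probability $\varepsilon$ she *explores*, drawing an action uniformly. She updates only the action $a_i$ that she played:

$$Q_i(a_i)\leftarrow Q_i(a_i)+\alpha\Big[u(a_i,a_{-i})+\sigma\xi_i+\gamma\max_aQ_i(a)-Q_i(a_i)\Big].\tag{1}$$

The $\xi_i$ are standard normal. All draws are independent across players and periods. We fix any learning rate $\alpha\in(0,1)$ and any noise level $\sigma>0$, and set

$$\gamma=1-1/n,\qquad \varepsilon=n^{-K}.$$

Since $1-\gamma=\varepsilon^{1/K}$, a large $K$ means that patience grows slowly as exploration vanishes.

**Definition 1.** The algorithms *settle on* $(k,k)$ if, for every sufficiently large $K$, there are $C$ and $n_0$ with the following property. For all $n\ge n_0$, all initial tables with entries in $[-e^n,e^n]$ and all $t\ge n^C$, with probability at least $1-1/n$, the profile $(k,k)$ is played in at least a fraction $1-n^{-1/5}$ of the $\lceil1/\varepsilon\rceil$ periods after $t$.

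The date $t$ has no upper bound. In particular, the expected long-run frequency of $(k,k)$ tends to one, so transient collusion does not qualify.

## 3 An Illustrative Example

Let $N=2$, with action 1 for defection and $T=u(1,2)$. Assumption A1 then says $S<P<R<T$. We first reason informally.

Call $v_i=(1-\gamma)\max Q_i$ the *aspiration* of player $i$. By (1), her greedy entry moves in proportion to her payoff minus her aspiration. After a long cooperative phase both aspirations are close to $R$.

Exploration eventually leads Alice to defect. Both of Bob's actions now disappoint him, and he alternates between them so that his two entries fall together. He therefore cooperates and defects with frequencies proportional to $1/(R-S)$ and $1/(R-P)$. Alice's average payoff exceeds her aspiration exactly when

$$\frac{T-R}{R-S}+\frac{P-R}{R-P}=\frac{T+S-2R}{R-S}>0.\tag{2}$$

If this quantity is negative, she soon abandons defection, while both aspirations are still near $R$. If it is positive, she persists and drags Bob's aspiration down.

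**Proposition 1.** *In a Prisoner's Dilemma the algorithms settle on mutual cooperation if $T+S<2R$, and on mutual defection if $T+S>2R$.*

This is the case $N=2$ of the theorems below. In the contribution game of Banchio and Mantegazza (2022), $T+S=2+2g<4g=2R$. Cooperation therefore prevails for every $g\in(1,2)$, from asymmetric and from competitive initial tables alike.

## 4 Main Results

**Definition 2.** An action $b$ is a *threat* if $u(a,b)<R$ for every $a$. Its *exploitation index* is

$$\Phi(b)=\sum_{a=1}^N\frac{u(b,a)-R}{R-u(a,b)}.$$

Action 1 is always a threat, and (2) is its index in the Prisoner's Dilemma. In general, $\Phi(1)>0$ if and only if $S+\sum_{k\ge2}u(1,k)>NR$.

### 4.1 Collusion

**Theorem 1.** *Suppose that $u(j,k)+u(k,j)<2R$ for all $(j,k)\ne(N,N)$, and that $u(j,N)\ne R$ for all $j<N$. If $\Phi(b)<0$ for every threat $b$, the algorithms settle on $(N,N)$.*

**Outline of the proof.** A negative index limits the damage done by one war. This is not enough, because the damage could compound over successive wars.

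Noise prevents the compounding. To resume collusion, both players' estimates of action $N$ must pull away from their other estimates at the same time. These estimates are independent random walks with small drifts, so many attempts fail, and the failures depress all the other estimates. Undoing this takes on the order of $\log n$ explorations, which is enough to erase the damage from the war.

As a result, collusion outlasts every power of $n$. From any other state, including the Nash equilibrium, it is reached in polynomial time.

### 4.2 Competition

**Theorem 2.** *Suppose that $u(1,k)>u(k,k)$ for all $k\ge2$, and that $u(1,2)+S>2P$. If $\Phi(1)>0$, the algorithms settle on $(1,1)$.*

**Outline of the proof.** A positive index lets one war lower the victim's aspiration by a fixed amount. A bounded number of further wars bring it near $P$. The players then take turns exploiting each other until both aspirations reach $P$.

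This sequence occurs within $n^{K+C}$ periods, where $C$ does not depend on $K$. Leaving $(1,1)$ requires large simultaneous fluctuations in both tables, and takes at least $n^{1.02K}$ periods.

## 5 Application

### 5.1 Bertrand Competition

Let $0<\pi_1<\dots<\pi_N$ be industry profits on a grid of prices ending at the monopoly price. The cheaper firm earns the whole profit, and ties are split.

**Proposition 2.** *Suppose that $\pi_1<\pi_N/2<\pi_{N-1}$, that no $\pi_j$ equals $\pi_N/2$, and that consecutive profits differ by at most $\pi_N/\sqrt N$. Then the algorithms settle on the monopoly price.*

*Proof.* Only the index condition of Theorem 1 needs checking. Let $b$ be a threat. If $\pi_b<R$, every term of $\Phi(b)$ is negative. Otherwise $\pi_{b-1}<R<\pi_b$, and

$$\Phi(b)\le N\frac{\pi_b-R}{R}-1-\frac{R}{R-\pi_{b-1}}\le-1,$$

because $N(\pi_b-R)(R-\pi_{b-1})\le N(\pi_b-\pi_{b-1})^2/4\le R^2$. ∎

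### 5.2 Auctions

Following Banchio and Skrzypacz (2022), let both bidders value an item at 1 and choose among the bids $\frac1{N+1},\dots,\frac N{N+1}$, where $N\ge3$. The winner pays $\theta\in[0,1]$ times the losing bid plus $1-\theta$ times her own. Ties split the surplus. Let action $k$ be the bid $1-\frac k{N+1}$. In units of $\frac1{N+1}$,

$$S=0,\qquad u(k,k)=k/2,\qquad u(j,k)=(1-\theta)j+\theta k\quad(j<k).$$

**Proposition 3.** *Let $\theta^*=1-\frac{N-2}{N(N-1)}$. If $\theta>\theta^*$, the algorithms settle on the highest bid. If $\theta<\theta^*$ and $(1-\theta)j+\theta N\ne N/2$ for all $j<N$, they settle on the lowest bid.*

*Proof.* For a threat $b$, each term of $\Phi(b)$ with $a\le b$ is at most $-1$. Summing the remaining terms gives

$$N\Phi(b)\le N-b-b^2-(1-\theta)(N-b)(N-b+1),$$

with equality at $b=1$. Hence $\Phi(1)$ has the sign of $\theta-\theta^*$. Since $\theta^*>1/2$, the other conditions of Theorem 2 hold when $\theta>\theta^*$.

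Now let $\theta<\theta^*$ and $b\ge2$. The bound is negative if $N\le b+b^2$. Otherwise $N>6$, so $1-\theta>1/(N+2)$, and

$$(N+2)(N-b-b^2)\le N^2-(2b-1)N\le(N-b)(N-b+1).$$

The bound is again negative, and Theorem 1 applies. ∎

On the simulated grid $N=19$, so $\theta^*=325/342$. Both the first-price auction ($\theta=0$) and the second-price auction ($\theta=1$) are covered. In both, bidding 0.95 is a strict equilibrium, and the algorithms receive the same information. Yet long-run revenue is 0.05 in the first and 0.95 in the second.

## 6 Conclusion

Whether patient Q-learners collude depends on how the market rewards a player whose rival is searching. These payoffs lie off the equilibrium path. A designer can change them without changing the competitive outcome, and without relying on the bidders to process feedback.

The results are asymptotic, and we have not optimized the time scales. The published simulations use decaying exploration and find a gradual transition between formats, so $\theta^*$ should not be read as a calibration. We do not cover more than two players, noiseless payoffs, or games in which action 1 has a negative index while another threat has a positive one.

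## Appendix A

### A.1 Preliminaries

**Conventions.** We take $K$ large and then $n$ large, and omit integer parts. Norms are sup norms. The positive constants $c,C,\eta$ may change from line to line. They depend on the game, $\alpha$ and $\sigma$, but not on $K$ unless we say so.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $o(n^{-M})$ for every $M$. All horizons are bounded by a power of $n$, so union bounds over periods preserve this property. Put

$$\beta=1-\alpha/n,\quad \ell=\log^{2/3}n,\quad L=\exp(\log^{3/4}n),\quad W=n\log^2n,\quad y=\sqrt{n\log n}.$$

We write $F\lesssim G$ for $F\le L^CG$. Note that $e^{C\ell}\le L=n^{o(1)}$. If each trial in a sequence succeeds with conditional probability at least $p$, then w.o.p. the number of trials is $\lesssim(1+\text{successes})/p$.

**Coordinates.** The tables *at level $k$* are $X_i(a)=(Q_i(a)-nu(k,k))/\alpha$. Let $V_i=\max X_i$ and $e_i=u(a_i,a_{-i})-u(k,k)$. Then (1) becomes

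$$X_i(a_i)\leftarrow X_i(a_i)+\alpha\big(V_i-X_i(a_i)\big)+\Delta_i,\qquad \Delta_i=e_i-\alpha V_i/n+\sigma\xi_i.\tag{3}$$

A greedy entry thus moves from $V_i$ to $\beta V_i+e_i+\sigma\xi_i$. We use the following terms.

- The *drift* is $e_i-\alpha V_i/n$, and the *shock* is $\sigma\xi_i$.
- The *threshold* $m_i$ is the largest non-greedy entry. The *lead* is $h_i=V_i-m_i$. The *depth* of an entry is its negative.
- An action $a$ is *active* if $X_i(a)\ge m_i-\ell$.
- A *switch* is a change of greedy action. A *tenure* lasts from one switch of a player to her next.
- In *greedy play* nobody explores. An *epoch* is a period with exploration together with the greedy play that follows it.

**Shocks.** Select all periods, or those in which $i$ plays a given action, or those in which a given profile is played. The selected shocks of player $i$ are i.i.d., because actions are chosen before shocks are drawn. W.o.p. the following bounds hold in absolute value, and we use them without comment. Every shock is at most $\log^{0.6}n$. Any $j$ consecutive selected shocks have sum at most $\sqrt j\log n$, which is at most $\delta j+\log^3n$ for any fixed $\delta>0$. Their $\beta$-discounted sum is at most $\sqrt{\min(j,n)}\log n$.

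Let $d(a)=\sigma\sqrt{2a\log n/(1-\beta^2)}$, which is of order $\sqrt a\,y$. If $Y_{t+1}=\beta Y_t+\sigma\xi_t$ and $Y_0\ge-d(b)$, then

$$\Pr(Y_t\le-d(a))\le n^{b-a}\qquad(a\ge b).\tag{4}$$

This follows from the Gaussian tail bound and the inequality $(d-rx)^2\ge(1-r^2)(d^2-x^2)$. Conversely, the discounted sum of $W$ shocks is below $-d(a)-1$ with probability $n^{-a-o(1)}$.

We also use two classical facts about Gaussian random walks (Feller (1971), Chapter XII). A centered walk started at $h\ge0$ stays nonnegative for $t$ steps with probability at most $C(h+1)/\sqrt t$. A walk with drift $s\in(0,1]$ started at 0 stays positive forever with probability at least $cs$.

Call a state *standard* if $\|Q\|\le n\log^{0.62}n$ and $Q_i(1)\ge nP-n^{0.6}$ for both players.

**Lemma 1.** *If $\|Q(0)\|\le e^n$, the state at time $t$ is standard w.o.p., uniformly in $t\ge n^{K+3}$.*

*Proof.* With zero rewards, update (1) is nonexpansive. It multiplies $\|Q_i\|$ by at most $\beta$ over each sweep in which every action is played. In $t_0=n^{K+3}$ periods there are w.o.p. at least $n^{2.5}$ sweeps. Hence $E\|Q(t+t_0)\|\le\frac12E\|Q(t)\|+Ct_0$. So $\|Q(t)\|\le e^{2n}$ w.o.p., uniformly in $t$.

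From time $t$, write $Q=Q'+Q''$. Here $Q''$ starts at zero and its played entry is updated to $(1-\alpha)Q''+\alpha\sigma\xi$, so $\|Q''\|\le\log^{0.6}n$. The table $Q'$ follows (1) with rewards bounded by $r=C\log^{0.6}n$. Thus $(\|Q'\|-nr)^+$ never rises and contracts by $\beta$ in each sweep. This gives the norm bound at time $t+t_0$.

Finally, at level 1, each play of action 1 moves $X_i(1)$ to at least $\beta X_i(1)+\sigma\xi_i$. This gives the lower bound. ∎

From now on states are standard, so $|\Delta_i|=o(\ell)$. The following facts are immediate from (3). While $i$ does not explore, $m_i$ never rises and changes only at switches. Her lead just after a switch is at most $\ell$, and active actions stay active.

Exploring action $a$ multiplies $(m_i-X_i(a))^+$ by at most $1-\alpha$, up to an additive $o(\ell)$. So if $i$ explores only $a$, this action is active after $C\log n$ explorations and stays active.

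A *$k$-rest* is a state in which $(k,k)$ is greedy and $|V_A|,|V_B|\le d(3)$ at level $k$.

**Lemma 2.** *In greedy play the following hold.*

*(a) Let $x\ge\ell$, $h_i\le x$ and $|V_i|\le Cn$, and let $a$ be active. With probability at least $e^{-Cx}$, after $Cx$ periods $a$ is greedy with lead at least $x$, and $m_i$ has fallen by $O(\ell)$. We call this steering. It applies to both players at once.*

*(b) W.o.p. the number of switches of $i$ is $\lesssim1+{}$the fall of $m_i$. In particular it is $\lesssim n$.*

*(c) Given $\eta>0$, there is $\Lambda=C\log n$ such that, except with probability $n^{-30}$, no tenure attains lead $\Lambda$ while its drift has been at most $-\eta$.*

*(d) A rest occurs within $n^{2.5}$ periods with probability $1-o(1)$.*

*(e) Fix $a>0$. W.o.p., if someone plays $k$ in each of $n^{a+4}$ consecutive periods, both thresholds end below $-d(a)$ at level $k$.*

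*Proof.* (a) Require $\Delta_i\ge1$ when $a$ is played and $\Delta_i\le-1$ otherwise. Each requirement has conditional probability at least $c$.

(b) After a switch, require $\Delta_i\le-1$ for $N(\ell+3)$ periods. This has probability at least $1/L$, and it lowers $m_i$ by at least 1. Now count trials.

(c) Each such tenure attains $\Lambda$ with probability at most $e^{-c(\Lambda-\ell)}$, and there are $\lesssim n$ tenures.

(d), (e) Cut time into windows of length $W$. Only $\lesssim n$ windows contain a switch. At the end of any other window, $V_i$ equals $ne_i/\alpha$ plus the discounted shocks, up to $o(1)$. The profile there is symmetric, since payoff $S$ would contradict the lower bound on $Q_i(1)$. With probability $1-o(1)$ all discounted sums in (d) are within $d(3)-1$. In (e), w.o.p. each player has more than $n^2$ windows with discounted sum below $-d(a)-1$, and one of them has no switch. ∎

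Fix $\Lambda$ large enough for the finitely many values of $\eta$ used below. A *corner* is a state in which both leads are at most $\Lambda$.

**Lemma 3.** *For each $C$ there is $C'$ with the following property. Let $Y_{t+1}=\beta Y_t+\sigma\xi_t$. Let $m,m',Y_0\in[-Cy,Cy]$ with $m',Y_0\ge m$, and let $n\le t\le Cn$. With probability at least $n^{-C'}$, we have $Y_1,\dots,Y_t>m$ and $Y_t\in[m',m'+1]$.*

*Proof.* First take a centered random walk. With probability at least $n^{-C'}$ its first step lies in $[1,2]$ and its endpoint lies in $[m'+\frac12,m'+1]$. The Brownian bridge between these points stays above $m$ with probability at least $c/n$. It exceeds a large multiple of $y$ with probability at most $n^{-2}$.

The log-likelihood ratio of $Y$ to the walk is

$$-\frac{\alpha}{n\sigma^2}\sum Y_r(Y_{r+1}-Y_r)-\frac{\alpha^2}{2n^2\sigma^2}\sum Y_r^2.$$

The first sum is at most $Y_t^2/2$. So on the paths just described this expression is at least $-C'\log n$. ∎

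### A.2 Collusion Persists

In this subsection we assume the hypotheses of Theorem 1, work at level $N$, and stop the process if $\|X\|>n^{0.8}$. Thus $\alpha V_i/n=o(1)$.

In greedy play, a *run* is a maximal stretch at $(N,N)$, and a *war* is a maximal stretch away from it. A player is *armed* if she has an active tempting action. Let $H=h_A+h_B$.

In Lemmas 4–6, play is greedy and starts with $\|X\|\le D$, where $n^{0.68}\le D\le n^{0.72}$. If $m_i<-D$, then all of $i$'s actions have been greedy and are active. Put $\rho=\sum_i\max(m_i,-2D)$. This quantity never rises, and it falls by at most $6D$ in total.

**Lemma 4.** *There are $\delta,C_1>0$ with the following property for $\ell\le x\le\log^3n$. Let $[s,t)$ lie in a war, with $H\ge C_1x$ throughout. Suppose that, for each subinterval $I$, player $i$ and action $a$, the sum of $\Delta_i-e_i$ over $i$'s plays of $a$ in $I$ is at most $\delta|I|+x$ in absolute value. Then*

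$$\eta(t-s)\le H_s-H_t+C(\rho_s-\rho_t+x).$$

*Proof.* Cut $[s,t)$ into blocks of $Mx$ periods, the last possibly shorter. In a block of length $r$, write $\mathcal E$ for any term bounded by $C(\delta r+x)$, with $C$ independent of $\delta$ and $M$.

If $C_1$ is large given $M$, the player with the larger lead cannot switch in the block. Say it is Bob, playing $b$. Let Alice play $a$ exactly $r_a$ times, and let $m_A$ fall by $f$. Put $e_A(a)=u(a,b)-R$ and $e_B(a)=u(b,a)-R$. The joint loss is

$$G=-\sum_ar_a\big(e_A(a)+e_B(a)\big)\ge cr.$$

Bob's lead changes by $\sum r_ae_B(a)+\mathcal E$. Alice's lead equals $\sum_a(X_A(a)-m_A)^+$, and every action she plays ends the block active. So her lead rises by at most $\sum r_ae_A(a)+Nf+\mathcal E$. Hence $H$ rises by at most $-G+Nf+\mathcal E$.

If the block starts with $m_A\ge-D$, then $f$ is the fall of $\rho$. Otherwise all of Alice's actions are active. If also $f>0$, then just after her last switch every entry has fallen by at least $f-2\ell$. So either $f=\mathcal E$, or $b$ is a threat and $r_a|e_A(a)|\ge f-\mathcal E$ for every $a$. In the latter case

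$$G\ge f\,(N-\Phi(b))-\mathcal E.$$

Since $\Phi(b)<0$, this gives $Nf\le(1-c)G+\mathcal E$.

In every case $H$ rises by at most $-cr+N\cdot(\text{fall of }\rho)+\mathcal E$. Choose $\delta$ small, then $M$ large, and sum over blocks. ∎

**Lemma 5.** *W.o.p., during the first $n^{0.95}$ periods, $\|X\|\lesssim D$ and the number of war periods is $\lesssim D$.*

*Proof.* Stop if $\|X\|>n^{0.01}D$. The bound we obtain shows that this does not happen.

*Step 1: there are $\lesssim D$ wars.* Every war but the first begins with a switch. By Lemma 2(b), player $i$ switches $\lesssim D$ times while $m_i\ge-2D$.

Suppose that Bob starts a war when $m_B<-2D\le m_A$. He is armed, and a tempting action has drift at least $\eta$ against $N$. So with probability at least $1/L$ he is steered to it in $C\ell$ periods and keeps it until Alice's next switch. Counting trials against her switches, there are $\lesssim D$ such wars.

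Suppose that both thresholds are below $-2D$. During a run the leads evolve independently:

$$h_i\leftarrow\beta h_i-\alpha m_i/n+\sigma\xi_i.\tag{5}$$

Each dominates the solution with $m_i=-2D$ started at zero. W.o.p. that solution stays below $D$ for $n^{0.95}$ periods, and there its drift is at least $\alpha D/n$. So the run lasts to the horizon with probability at least $c(D/n)^2$. There are thus $\lesssim n^2/D^2\le D$ such runs.

*Step 2: each war $[s,t)$ satisfies*

$$\eta(t-s)\le H_s-H_t+L^C(1+\rho_s-\rho_t).\tag{6}$$

Apply Lemma 4 with $x=\log^3n$ wherever $H\ge C_1\log^3n$. It remains to show that the other periods number $\lesssim1+\rho_s-\rho_t$.

Start a trial at such a period. Over the next $\log^4n$ periods, the error condition of Lemma 4 holds with $x=\ell$, except with probability $Ce^{-c\ell}\log^4n$. When it holds, Lemma 4 shows that the war ends, or $\rho$ falls by 1, or $H$ falls below $C_1\ell$.

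In the last case require, for $C\ell$ further periods, that $\Delta_i\ge1$ when $i$ plays $N$ and $\Delta_i\le-1$ otherwise. Then either the war ends, or some player fails to reach $N$ although her threshold falls by $2\ell$. For that player $N$ was inactive, so her threshold was at least $-D$, and $\rho$ falls by 1.

Each trial therefore ends the war or lowers $\rho$ by 1 with probability at least $1/L$. This proves (6).

*Step 3.* Over all runs together, $H$ changes by at most $D$ through drift, by at most $\sqrt n$ through shocks, and by $C\ell$ per run at switches. Summing (6) shows that there are $\lesssim D$ war periods. An entry moves by at most $\ell$ per war period and by at most $2D$ over all runs. Hence $\|X\|\lesssim D$. ∎

**Lemma 6.** *Suppose that both players are armed and some lead is at most $\ell$. With probability at least $1-n^{-0.005}$, within $n^{0.95}$ periods a run begins that has both thresholds below $-n^{0.55}$ and lasts for the rest of greedy play.*

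*Proof.* Give each run the weight $w=(h_A+1)(h_B+1)$, evaluated at its start.

*Step 1: w.o.p. the weights sum to $\lesssim D$.* Suppose that a run ends with $H\in[2^j,2^{j+1})$, where $2^j\ge L$. The player who switched is armed. With probability at least $1/L$ she is steered to a tempting action and keeps it until her rival switches. This produces at least $c2^j/\ell$ consecutive war periods. By Lemma 5, there are therefore $\lesssim1+D/2^j$ such endings.

Summing over $j$, the values of $H$ at the ends of runs total $\lesssim D$. The same holds at their starts, since $H$ moves by at most $2\ell$ per war period. At each start one lead is at most $\ell$, so $w\lesssim H+1$.

The weights are known when runs begin. We may therefore disregard runs that begin after this bound, or that of Lemma 5, is violated.

*Step 2: lengths of runs.* For a given run let $s_i=\max(-m_i,n^{0.55})/n$, and let $s\le s'$ be these two numbers. Then $s'\lesssim D/n$.

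By (5), $h_i$ is dominated by a random walk with drift $s_i$. Over at most $s_i^{-2}$ steps, the likelihood ratio of that walk to a centered walk is w.o.p. at most $L$. By independence,

$$\Pr(\text{the run lasts }t\text{ periods})\lesssim w\,(t^{-1/2}+s)(t^{-1/2}+s').\tag{7}$$

Call $L/s^2$ the run's cutoff. By (7), its expected length up to the cutoff is $\lesssim ws'/s\lesssim wDn^{-0.55}$. Over all runs this totals $\lesssim D^2n^{-0.55}\le n^{0.89}$. By Markov's inequality and Lemma 5, some run reaches its cutoff, except with probability $\lesssim n^{-0.06}$.

A run with a threshold at or above $-n^{0.55}$ has $s=n^{-0.45}$. By (7), the probability that any such run reaches its cutoff is $\lesssim D\cdot n^{-0.45}\cdot D/n\le n^{-0.01}$.

Finally, suppose that both thresholds are below $-n^{0.55}$. By (5),

$$h_i(t)\ge cs\min(t,n)-\sqrt{\min(t,n)}\log n,$$

which is positive from the cutoff onward. So w.o.p. such a run does not end after its cutoff. ∎

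We now restore exploration. A state is *calm* if $(N,N)$ is greedy and both $|V_i|\le n^{0.51}$. It is *safe* if, in addition, both thresholds are at most $-n^{0.55}$.

Fix a tempting action $a^*$, and let $X^0$ denote the tables just after an epoch's exploration. The epoch is *mild* if $V_i\ge\min(X_i^0(a^*),-n^{0.6})$ throughout, for both players.

**Lemma 7.** *Let an epoch start with $\|X\|\le D\in[n^{0.68},n^{0.71}]$, and fix $\zeta\in(0,0.01)$.*

*(i) W.o.p. $\|X\|\le n^\zeta D$ throughout the epoch.*

*(ii) It ends calm with probability at least $1-1/n$.*

*(iii) If it starts calm, then with probability at least $1-2n^{-0.005}$ it ends safe or is mild.*

*Proof.* Let $\tau$ be the first switch in greedy play after which both players are armed. Being armed persists, and it can begin only at a switch. So before $\tau$, either there has been no switch, or some player has been unarmed throughout.

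Say Alice has been unarmed. Then $m_A\ge X_A^0(a^*)$. Any action other than $N$ that she plays is not tempting. By monotonicity and the absence of ties, it has drift at most $-\eta$ against every action. She therefore plays such actions at most $C\big((V_A^0)^++(-m_A)^++\log^3n\big)$ times. Only these plays give Bob less than $R$ from action $N$. Hence

$$V_B\ge X_B(N)\ge-C\big(|X_B^0(N)|+(V_A^0)^++(-m_A)^++n^{0.51}\big).\tag{8}$$

(i) By (8), all entries are at least $-CD$ before $\tau$, so there are $\lesssim D$ switches. Since $e_A+e_B\le0$, the sum $V_A+V_B$ moves to at most $\beta(V_A+V_B)$ plus the shocks, plus $\ell$ for each switch. Thus $\|X\|\lesssim D$ up to $\tau$.

At $\tau$ apply Lemmas 5 and 6. If the conclusion of Lemma 6 fails, try again at the first switch after those $n^{0.95}$ periods. While waiting, the thresholds are constant and the same upper bound applies. Each attempt multiplies the norm bound by $L^C$, and $r$ attempts all fail with probability at most $n^{-0.005r}$. Since $r$ is arbitrary, (i) follows.

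(ii) There are $\lesssim n^{0.72}$ switches, and after $W$ periods without one the state is calm. So at most $n^{1.8}$ periods of the greedy continuation are not calm. The epoch's length is independent of that continuation, and takes any given value with probability at most $2\varepsilon$.

(iii) Assume that the epoch ends calm. If $\tau$ occurs, then with probability $1-o(1/n)$ the epoch lasts $n^{0.95}$ more periods, and Lemma 6 gives a safe ending with the stated probability. If there is no switch, the epoch is mild.

Otherwise some player, say Alice, is unarmed throughout, so $V_A\ge X_A^0(a^*)$. If $m_A$ stays above $-n^{0.55}$, then (8) gives $V_B\ge-n^{0.6}$. If it does not, then either the epoch ends safe or $V_B\ge m_B>-n^{0.55}$ throughout. ∎

**Proposition 4.** *If initially $\|X\|\le n^{0.68}$, then for every $M$, w.o.p. $\|X\|\le n^{0.7}$ for $n^M$ periods.*

*Proof.* We describe two ways in which the norm contracts.

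First, start from a safe state and take $J=c\log n$ epochs, where $(1-\alpha)^J\ge n^{-0.02}$. W.o.p. both $|V_i|\le2n^{0.51}$ and, by (3), all other entries stay below $-n^{0.52}$. So there is no switch. With probability at least $1-n^{-c}$ every entry is explored at least $cJ$ times. A norm bound $D$ then improves to $n^{-c}D+Cn^{0.51}$.

Second, take $2\log^2n$ consecutive mild epochs that start and end calm. Greedy play raises $(-X_i(a^*)-n^{0.6})^+$ by at most $\ell$ per epoch. Each exploration of $a^*$ multiplies it by at most $1-\alpha$. So w.o.p. $X_i^0(a^*)\ge-2n^{0.6}$ throughout the second half. There, greedy play does not raise $(-X_i(a)-3n^{0.6})^+$ for any $a$, and explorations contract it. W.o.p. the final norm is at most $4n^{0.6}$. Along the way, the norm bound at the ends of epochs at most doubles.

Now group epochs into cycles, treating the initial greedy stretch as an epoch. A cycle begins with one epoch, which should end calm. It continues until either $2\log^2n$ mild epochs have passed, or an epoch ends safe and $J$ more have passed. It is *bad*, and stops, as soon as an event in Lemma 7(ii)–(iii) or in the two contractions fails.

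Start a cycle with norm bound $D\in[n^{0.68},n^{0.7}]$. W.o.p. the norm stays below $n^{3\zeta}D$. The cycle is bad with probability at most $n^{-c}$. Otherwise it ends with norm at most $\max(n^{-c}D,n^{0.68})$. Here $c$ does not depend on $\zeta$, for $\zeta$ small.

To climb from $n^{0.68}$ to $n^{0.7}$ without returning, the process needs at least $q=0.02/(3\zeta)-1$ bad cycles, separated by at most $1/c$ good ones. From a given cycle this has probability at most $(Cn^{-c})^q$. Since $\zeta$ is arbitrary, a union bound finishes the proof. ∎

### A.3 Reaching a Deep Rest

Lemmas 8 and 9 use only Assumption A1. Put $d_*=d(K+5)$ and $D_*=2d_*/(1-\alpha)$. A $k$-rest is *deep* if both thresholds are at most $-d_*$ at level $k$.

A set is *accessible* if it is reached within $O(n^{K+1})$ periods with probability at least $n^{-C}$, where $C$ does not depend on $K$. Leaving the standard states counts as reaching it, which is harmless by Lemma 1. Accessibility is preserved under a bounded number of compositions.

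Exploration draws are independent of the shocks. We may therefore prescribe who explores and which action, for $C\log n$ explorations, at a cost of $n^{-C}$ in probability. We may also require $O(n^{K-1})$ periods of greedy play at a cost of a factor $1-o(1)$.

**Lemma 8.** *(a) Consider a corner where $k$ is active for both players and both thresholds are at most $-d(10)$ at level $k$. A $k$-rest is accessible in greedy play, with the thresholds falling by $O(\ell)$.*

*(b) From a $k$-rest, prescribe explorations of chosen entries as long as their depth exceeds some $x\ge d(K-6)$. With conditional probability $1-o(1)$, until the first switch, each exploration multiplies the depth by a factor in $[(1-\alpha)/2,\,1-\alpha/2]$. If the rest is deep and $x=D_*$, then with conditional probability $1-o(1)$ there is no switch. In that case we reach a deep $k$-rest in which the chosen entries have depth at most $D_*$.*

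*Proof.* (a) Steer both players to $k$. By (5), each lead dominates the solution with threshold $-d(10)$ started at zero. By Lemma 3, with probability at least $n^{-C}$ that solution stays positive for $n$ periods and ends above $d(10)$. By (4), it then stays positive for $W$ more periods with probability $1-o(1)$, and we reach a rest.

(b) With probability $1-o(1)$, each of the next $C\log n$ explorations follows at least $W$ greedy periods and finds both $|V_i|\le d(3)$. For large $K$, the factor then follows from (3). If the rest is deep and $x=D_*$, all non-greedy entries keep depth at least $d_*$. By (4), a switch then has probability $O(n^{-K-2})$ per period. ∎

**Lemma 9.** *From every standard state, a deep rest at which $N$ is active for both players is accessible.*

*Proof.* Prescribe $C\log n$ explorations of $N$ by each player, which makes $N$ active. All later play is greedy, so $N$ stays active. By Lemma 2(d) we reach a $k$-rest.

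It suffices to show that from a $k$-rest, a deep rest or a rest with smaller $k$ is accessible. Work at level $k$. Once both thresholds are at most $-d_*$, the next rest is of one of these two kinds.

*Case $k=N$.* Along its own plays, $X_i(N)$ is dominated by the recursion $Y\leftarrow\beta Y+\sigma\xi_i$. With probability at least $n^{-20}$, both recursions fall below $-d(K+6)$ within $n^{K-1}/2$ plays.

Consider the next $n^{K-1}$ periods. If $(N,N)$ is played in half of them, both thresholds then fall below $-d_*$. If not, Lemma 2(b) gives $W$ consecutive periods at a lower symmetric profile, with the same consequence.

*Case $k<N$.* Stop at the first of the following events:

1. Both thresholds are at most $-d_*$.
2. A corner occurs.
3. The greedy profile is $(j,k)$ or $(k,j)$, with $j\ne k$ and $u(j,k)\ge u(k,k)$.

We claim that until then someone plays $k$ in every period, except with probability $O(n^{-30})$. Suppose this has held so far. Some player, say Alice, has $m_A>-d_*$. Her plays of actions other than $k$ have drift at most $-\eta$, so they number at most $Cd_*$. Hence $V_B\ge X_B(k)\ge-n^{0.6}$, and Bob's plays of other actions also have drift at most $-\eta$. By Lemma 2(c), such actions never attain lead $\Lambda$. If both players leave $k$, we are therefore at a corner. This proves the claim.

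Next we show that the stop occurs within $n^{K-1}$ periods with probability at least $n^{-25}$. By Lemma 2(e), after $n^{K-2}$ periods both thresholds are below $-d(K-6)$. Suppose that $m_A>-d_*$, and start a trial at a $k$-rest. It succeeds if two things happen. Alice's next $W$ shocks on action $k$ have discounted sum below $-d(K+6)$, and Bob's discounted shocks stay within $d(3)$ for $2W$ periods. This has probability at least $n^{-K-7}$.

Before $m_A$ reaches $-d_*$, Alice plays other actions at most $C(d_*-d(K-6))+C\log^3n\le Cy$ times. So in a successful trial $V_B\ge-Cy>-d(K-6)$, as $K$ is large. Bob keeps playing $k$, and Alice's shocks carry her threshold below $-d_*$.

By Lemma 2(d) there is time for $n^{K-4}$ trials, so one succeeds with probability at least $n^{-12}$. Repeat for Bob if needed.

It remains to treat the three events. Event 1 was handled above. After event 2, Lemma 8(a) at level $N$ gives a deep $N$-rest.

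After event 3, say Alice plays $j$. Necessarily $j<k$. Since $m_A\le d(3)$, Lemma 3 shows that with probability at least $n^{-C}$ she keeps $j$ for $Cn$ periods or until Bob switches. Bob earns $S$, so he does switch within that time.

From then until a corner, any player with lead above $\Lambda$ plays an action at most $j$. To see this, consider the first violation. Throughout the violating tenure the rival had lead above $\Lambda$, and hence played at most $j$. So that tenure earned $S$ throughout, contradicting Lemma 2(c). We therefore reach a corner, as in event 2, or a rest at an action at most $j$. ∎

**Proof of Theorem 1.** Start from the deep $k$-rest of Lemma 9. If $k<N$, use Lemma 8(b) to bring both entries for $N$ to depth at most $D_*$. They remain active. By Lemma 3, both leads can then be brought below 1 at the same time. This has probability at least $n^{-C}$, where $C$ now depends on $K$. Lemma 8(a) gives a deep $N$-rest.

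From a deep $N$-rest, Lemma 8(b) brings all entries to depth at most $D_*$. Then $\|X\|\le n^{0.68}$ at level $N$.

Thus from every standard state this set is reached within $O(n^{K+1})$ periods with probability at least $n^{-C}$. Let $t\ge n^{K+C+4}$. By Lemma 1 and repeated attempts, the set is visited w.o.p. during the $n^{K+C+2}$ periods before $t$. By Proposition 4, w.o.p. $\|X\|\le n^{0.7}$ until time $t+1/\varepsilon$.

Cut the $1/\varepsilon$ periods after $t$ at each exploration, and into pieces of length at most $n^{0.95}$. By Lemma 5, the fraction of periods away from $(N,N)$ is $\lesssim n^{-1/4}$. ∎

### A.4 Competition

We now assume the hypotheses of Theorem 2. Since $u(1,2)-P>P-S$, we can fix $\delta_0\in(0,u(2,2)-P)$ and $c>0$ such that

$$\frac{z\,(u(1,2)-P)}{P-S+2z}\ge\min(z,\delta_0)+cz\qquad(0\le z\le R-P).\tag{9}$$

At level 1, let $Z=X_A(1)+X_B(1)$. Let $\mathcal C$ be the set of states in which some greedy action is 1, $Z\ge-2d(3)$, and $m_A+m_B\le-2d(20)$. Every deep 1-rest lies in $\mathcal C$.

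**Lemma 10.** *From a deep $k$-rest with $k\ge2$, the following states are accessible: both greedy actions are 1, both leads are at least $2\Lambda$, and at level 1 we have $\alpha m_B/n\le\delta_0$ and $c\le\alpha m_A/n\le R-P$.*

*Proof.* Work at level $k$. By Lemma 8(b), bring all non-greedy entries to depths in $[d_*,D_*]$. We then repeat the following step. It starts from a $k$-rest with $x=-m_B\ge d_*$ and $m_A\le-d(10)$, where either $m_A\le-d_*$ or action 1 is active for Alice.

*Starting a war.* Let Alice explore action 1 while its depth exceeds $d(K-6)$. Then require greedy play, and stop at her first switch. By Lemma 8(b), $m_A$ stays at most $-d(10)$. By (4), with probability $1-o(1)$ Bob does not switch. By Lemma 2(e), Alice then switches within $n^{K-2}$ greedy periods.

At her switch, action 1 is active with probability $1-o(1)$. Either it already was, or her other entries are too deep to be reached. The time of her switch does not depend on Bob's shocks, so (4) also gives $V_B\ge-x/2$ with probability $1-o(1)$. Steer Alice to action 1 with lead $\Lambda$.

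*The war.* We *exit* as soon as $\max Q_B\le n(P+\delta_0)$. Bob needs at least $cx$ periods to lose his lead. Meanwhile Alice earns $u(1,k)>u(k,k)$. So with probability $1-o(1)$ she keeps action 1 and builds a lead of at least $cx$. She then keeps it for at least $c'x$ more periods.

Before exit, all of Bob's actions have drift at most $-\delta_0$ against action 1. Hence his threshold falls by at least $c''x$. For the same reason, exit occurs within $Cn$ periods unless Alice switches first.

If she switches first, we are at a corner by Lemma 2(c), and $k$ is active for both players. Lemma 8(a) returns us to a $k$-rest. There Bob's depth is at least $(1+c'')x$, action 1 is active for Alice, and $m_A$ has fallen by only $O(\ell)$.

*The number of steps.* The ratio $D_*/d_*$ does not depend on $K$. So after a bounded number of steps $x>D_*$, and all of Bob's actions are active.

Suppose that $x\le\delta n$, for a small constant $\delta$. Consider the first $t\le\delta n$ periods after Bob loses his lead in the next step. Put $v=u(k,k)$ and $\mathcal E=O(\delta t+\log^3n)$. While Alice plays 1, all of Bob's entries fall by a common amount $f\ge ct-\mathcal E$, up to $\mathcal E$. So he plays each action $a$ a total of $f/(v-u(a,1))+\mathcal E$ times. Alice's lead therefore changes by

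$$f\sum_a\frac{u(1,a)-v}{v-u(a,1)}+\mathcal E=f\,\frac{S+\sum_{a\ge2}u(1,a)-Nv}{v-S}+\mathcal E.$$

The coefficient of $f$ is positive, because $\Phi(1)>0$ and $v\le R$. For small $\delta$ she thus keeps action 1 for all $\delta n$ periods, and Bob's depth becomes at least $cn$.

A bounded number of further steps forces exit. At exit Bob's lead is at most $2\Lambda$ and his action 1 is active. Steer him to it while requiring $\Delta_A\ge1$. ∎

**Lemma 11.** *The set $\mathcal C$ is accessible from the states of Lemma 10.*

*Proof.* Work at level 1, in greedy play. Put

$$g_i=X_i(1)-\max_{a\ge2}X_i(a),\qquad z=\frac\alpha n\max_im_i,\qquad z_0=\frac{M_2}{\sqrt n},\qquad\lambda=\frac{M_1}{\max(z,z_0)}+\Lambda.$$

We choose the constants in this order: $C_2$ large, $\kappa$ small, and then $M_1$, $M$, $M_2$ large.

While $\max_ig_i>0$, someone plays 1, so all other actions earn $S$. Let play continue until $\max_ig_i\le\lambda$. If this takes more than $n^{30}$ periods, Lemma 2(d)–(e) brings us to $\mathcal C$.

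Otherwise we stop with $\max_ig_i\ge\lambda/2$, since $g_i$ and $\lambda$ move by $O(\ell)$ per period. By Lemma 2(c), with conditional probability $1-o(1)$ both $g_i\ge-2\Lambda$. Suppose that $z>z_0$, and name the players so that Alice has the larger threshold. Note that $\lambda/(zn)$ is as small as we wish when $M_2$ is large. We intervene in two stages.

*Stage 1: giving Bob the lead.* For $t_1=C_2\lambda/z$ periods, shift the mean of the shocks on action 1 by $2z$ for Alice and by $Mz$ for Bob. The new law has relative entropy at most $Cz\lambda$. Since $t_1\le C_2\lambda^2/M_1$, with probability at least $1/2$ under the new law all centered partial sums of shocks, action by action, stay within $\lambda/10$.

On this event neither $X_i(1)$ falls by more than $\lambda/10$. So the player with $g_i\ge\lambda/2$ keeps action 1. The other plays actions $a\ge2$ at most $C\lambda\le t_1/2$ times. At the end $g_A\le C\lambda$ and $g_B\ge(M-2)C_2\lambda/2-3\lambda$, where this $C$ does not depend on $M$.

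By the entropy inequality, the event has probability at least $\exp(-C(1+z\Lambda))$ under the original law.

*Stage 2: letting Bob exploit.* Consider the next $\kappa n$ periods. Since $z\lambda\ge M_1$, with probability at least $1/2$ all partial sums of shocks up to each time $t$, action by action, are within $\kappa zt+\lambda$. While Bob plays 1, we then have $\alpha V_A/n=z(1+O(\kappa))$.

Let $r(t)$ count Alice's plays of actions $a\ge2$. Her entry for 1 falls at rate $z(1+O(\kappa))$ per play. Her initially highest other entry falls at rate $P-S+z(1+O(\kappa))$ per play. Comparing the two at her last play of 1 gives

$$r(t)\ge\frac{zt}{P-S+2z}-C\kappa zt-C\lambda.$$

Each of these plays gives Bob at least $u(1,2)-P$ above $P$. He starts with $\alpha X_B(1)/n\le\min(z,\delta_0)+\kappa z$, and $\beta^t\ge1-\kappa$. So by (9), his lead changes by at least $czt-C\lambda$. For large $M$ he keeps action 1 throughout and ends with lead at least $4\lambda$.

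Alice plays some action at least $\kappa n/N$ times. Her threshold is therefore multiplied by a factor in $[1/2,1-c]$. In particular $\lambda$ at most doubles, and we resume waiting.

Every two interventions multiply $z$ by at most $1-c$. So there are at most $C\log n$ of them, and their values of $z$ have bounded sum. All succeed with probability at least

$$\exp\Big(-C\sum(1+z\Lambda)\Big)\ge n^{-C}.$$

*The last step.* Suppose that we stop with $z\le z_0$. Then both $V_i\le C_3\sqrt n$ for a constant $C_3$. Name the players so that Bob plays 1, and let $W'=(n/\alpha)\log n$.

Require Bob's discounted shocks to exceed $C_3\sqrt n\,(1-\beta^t)$ for $1\le t\le3W'$. This has probability at least $n^{-C}$: use Lemma 3 on the first $n$ periods, and Donsker's theorem on each of the $O(\log n)$ later blocks of $n$ periods. Bob then keeps action 1, and $X_B(1)\ge0$ after $W'$ periods.

Require also that Alice's first $W'$ shocks on action 1 have discounted sum below $-3d(20)$, and that her next $W'$ have discounted sum above 1. This too has probability at least $n^{-C}$. She plays other actions $o(n)$ times, so the state enters $\mathcal C$ within $3W'$ periods. ∎

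**Lemma 12.** *From $\mathcal C$, with probability at least $1-n^{-2}$, some greedy action equals 1 in each of the next $n^{1.02K}$ periods.*

*Proof.* In a period in which someone plays 1, $Z$ moves to at least $\beta Z$ plus the shocks of those who play 1. Indeed, if one player chooses $k\ge2$, her entry for 1 misses an upward drift of at most $o(1)$, while her rival gains $u(1,k)-P>0$.

So $Z$ dominates the process $Y$ that starts at $Z_0$ and follows this recursion with equality. Its innovations are conditionally Gaussian with variance at most $2\sigma^2$. As in (4), even conditionally on the exploration dates,

$$\Pr(Y_t\le-2d(a))\le n^{6-2a}.\tag{10}$$

Say that play *escapes* when neither greedy action is 1. This requires $Z\le m_A+m_B$.

Suppose that greedy play starts with $m_A+m_B\le-2d(a)$, where $a\ge20$. By (10), it escapes in the first $n^{1.5a}$ periods with probability at most $n^{6-a/2}$. If it does not, Lemma 2(e) puts both thresholds below $-d(1.25a)$. Repeat with $1.25a$ in place of $a$ until the horizon $n^{K+1}$ is covered. Escape within the epoch thus has probability $O(n^{6-a/2})$.

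In the initial stretch $a=20$. For later epochs, exclude the following events:

- the previous epoch is shorter than $n^{0.7K}$;
- it ends within $W$ periods of a switch;
- it ends with some $V_i>d(0.04K)$;
- both players explore at once.

Their total probability is $O(n^{-0.04K})$ per epoch. Outside them, only one player explores, and she does so at the greedy profile $(1,1)$. By Lemma 2(e), both thresholds are below $-d(0.64K)$ beforehand. Afterwards

$$m_A+m_B\le-d(0.64K)+d(0.04K)+\ell\le-2d(0.08K).$$

So each later epoch contributes $O(n^{6-0.04K})$ to the probability of escape. For large $K$, a union bound covers $n^{0.03K}$ epochs. W.o.p. these last more than $n^{1.02K}$ periods. ∎

**Proof of Theorem 2.** By Lemmas 9–11, $\mathcal C$ is accessible from every standard state, with an exponent $C$ that does not depend on $K$. Take $K$ so large that $C+3<0.02K$, and let $t\ge n^{K+C+4}$.

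By Lemma 1 and repeated attempts, $\mathcal C$ is visited w.o.p. during the $n^{K+C+2}$ periods before $t$. By Lemma 12, with probability at least $1-n^{-2}$ there is then no escape before time $t+1/\varepsilon$.

Without escape, every action $a\ge2$ earns $S$ in greedy play and has drift at most $-\eta$. So such actions are played $\lesssim n$ times per epoch. W.o.p. the $1/\varepsilon$ periods after $t$ meet at most $\log^2n$ epochs. The fraction of these periods away from $(1,1)$ is therefore $\lesssim n^{1-K}$. ∎
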